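# The Communication Cost of Noisy Labels in Federated Learning of Margin Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL) the data stay with the clients, so the server cannot inspect the labels. Noise-robust FL methods use a small clean validation set and aim to match an oracle that knows which labels are wrong, with almost no extra communication. We determine when this is possible for halfspaces in $\mathbb R^d$ with margin $d^{-1/2}$.

There are $M$ clients holding $N$ samples from a common distribution. Each client's labels are flipped at random, at a known client-specific rate bounded away from $1/2$. The server holds $m$ clean samples, and the clients upload $B$ bits in an arbitrary interactive protocol. When these sizes are polynomial in $d$ and $B\ge d(d+M)\log^3 d$, we find the minimax error up to a factor $d^{o(1)}$. For clients of equal size and noise rate $\eta$, it is
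$$\min\Big\{1,\ \ \frac{d}{m+N/M},\ \ \frac dN+\frac{\eta d^2}{B},\ \ \frac dN+\sqrt{\frac{\eta d}{N}}\Big\}.$$
In particular, if $M$, $N/m$ and $\eta N/d$ are each at least a fixed power of $d$, then matching the oracle requires $d^{1-o(1)}$ bits for every mislabeled sample. Without noise, $\tilde O(d^2+M)$ bits suffice in total. For equal clients, we also determine how accurately the mislabeled samples can be identified.

## 1 Introduction

In Federated Learning (FL) [20], a server trains a model on data that it never sees, and some of these data are mislabeled. A common remedy is to give the server a small clean validation set [9]. Li, Pei and Huang [18] use such a set to tune one weight per training sample through bilevel optimization, and they compress the hypergradients to keep the overhead small. On MNIST, their method comes close to an oracle that knows the clean samples. Their theory guarantees a stationary point of the bilevel objective. It leaves open the question behind the method: *how much communication is needed to learn as well from noisy labels as from clean ones?*

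We answer this question for margin halfspaces under random label noise, which is the binary version of the noise in the experiments of [18]. Suppose that client $i$ has $n_i$ samples and noise rate $\eta_i$. At target error $\epsilon$, the whole federation is worth
$$S(\epsilon)=m+\max_i n_i+N_B+\sum_{i=1}^M\frac{n_i\,\epsilon}{\eta_i+\epsilon}\tag{1}$$
clean samples, where
$$N_B=\max\Big\{\sum_i k_i:\ 0\le k_i\le n_i,\ \ \sum_i\eta_ik_i\le B/d\Big\}.$$
The four terms correspond to four strategies: train on the validation set, train on one client, upload suspicious samples, or aggregate gradients. Up to a factor $d^{o(1)}$, no protocol beats the best of the four in the worst case.

The main difficulty is the lower bound. A client may mix all of its samples into each message, and may use earlier messages to decide which samples deserve attention. In our hard instance, a rare positive class is hidden among the mislabeled negatives. We show that, while the target is still mostly unknown, a true positive has only a weak effect on the transcript unless the transcript reveals nearly $d$ bits about it. We also show that the clients cannot concentrate those bits on the true positives. They must therefore pay for the mislabeled samples as well.

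Our contributions are as follows. They assume sizes polynomial in $d$, margin $d^{-1/2}$, a common feature distribution, and known noise rates bounded away from $1/2$.

1. We prove that every interactive protocol has worst-case error at least $d^{-o(1)}\epsilon^\star$, where $\epsilon^\star$ solves $\epsilon S(\epsilon)=d$ (capped at $1$). Computation and messages from the server are unrestricted.
2. We give protocols with error $\tilde O(\epsilon^\star)$ whenever $B\ge d(d+M)\log^3d$. Some of them take exponential time.
3. For equal clients with at least inverse-polynomial noise rate $\eta$ and the same budgets, we show that the best method for detecting mislabeled samples errs on a fraction $d^{\pm o(1)}\min\{\eta,\epsilon^\star\}$ of the training set.

**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. $\mathsf G$ is the standard Gaussian measure on $\mathbb R^d$. $I(\cdot\,;\cdot)$ is mutual information in nats. $\tilde O$ hides powers of $\log d$. A quantity is *negligible* if it is $d^{-\omega(1)}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $a\lesssim b$ if, for all constants $\alpha,A>0$, we have $a\le d^\alpha b+d^{-A}$ for large $d$.

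## 2 Related Works

**Distributed Classification.** With clean labels, distributed boosting needs communication only logarithmic in $1/\epsilon$ [3, 10]. Kane et al. [17] showed that this fails in the agnostic setting. The closest result is due to Filmus, Mehalel and Moran [13]. If the best hypothesis makes $\mathrm{OPT}$ mistakes, they give a protocol whose cost is linear in $\mathrm{OPT}$, and a lower bound of $\Omega(\mathrm{OPT})$ bits. Their lower bound uses adversarial labels and an adversarial partition. Ours holds for independent samples with random flips, and it charges nearly $d$ bits per wrong label.

**Halfspaces with Random Label Noise.** The noise model is due to Angluin and Laird [1], and noise-tolerant perceptrons go back to Bylander [7]. For margin $\gamma$, Diakonikolas et al. [11] give an efficient learner using $\tilde O(\gamma^{-2}(\epsilon^{-1}+\eta\epsilon^{-2}))$ samples. They also prove a statistical query lower bound of about $\gamma^{-1/2}\epsilon^{-2}$, using halfspaces with a rare positive class. Our gradient algorithm is a federated variant of these learners, and our hard instance also has a rare positive class.

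**Estimation with Limited Communication.** Standard lower bounds control the information carried by each transmitted bit [6, 12, 23]. We use Fisher information as in [4], and a stopping argument in the spirit of Raz [22]. Our two-party tool, Lemma 8, belongs to a line of work on correlated inputs [8, 14, 16]. Recently, Wang [26] proved Gaussian moment bounds of all orders for rectangle partitions in the Vector-in-Subspace problem, and also used interpolation in a noise parameter. We give a direct proof of the form that we need. Its first step, Lemma 6, is a version of the Chakrabarti–Regev inequality [8] that tracks barycenters; see also [21].

## 3 Preliminaries

**Correlated Gaussians.** A pair $(x,w)$ is *$r$-correlated* if $w\sim\mathsf G$ and $x\mid w\sim\mathcal N(rw,(1-r^2)I)$. We write $\mathbb E_r$ for expectation under this law. Its density relative to $\mathsf G\otimes\mathsf G$ is
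$$\Lambda_r(x,w)=(1-r^2)^{-d/2}\exp\Big(\frac{2r\langle x,w\rangle-r^2(\|x\|^2+\|w\|^2)}{2(1-r^2)}\Big).\tag{2}$$

**Standard Inequalities.** We use five known facts.

- **(F1)** *Log-Sobolev inequality* [2]. If $w\sim\mathsf G$ and $Z$ has a smooth likelihood $p(Z\mid w)$, then $I(w;Z)\le\frac12\mathbb E\|\nabla_w\log p(Z\mid w)\|^2$.
- **(F2)** *Entropy contraction* [2]. If $(x,w)$ is $r$-correlated and $Z$ is independent of $x$ given $w$, then $I(Z;x)\le r^2I(Z;w)$.
- **(F3)** *Transport inequality* [24]. For any probability measure $\nu\ll\mathsf G$ there is a map $\phi$ such that, for $\xi\sim\mathsf G$, we have $\xi+\phi(\xi)\sim\nu$ and $\mathbb E\|\phi(\xi)\|^2\le2\,\mathrm{KL}(\nu\|\mathsf G)$.
- **(F4)** *Gaussian matrices* ([15] and Gaussian concentration). If $G$ is an $n\times d$ standard Gaussian matrix and $\Delta$ is a fixed diagonal matrix, then $\|\Delta G\|\le\|\Delta\|_F+2\sqrt d\,\|\Delta\|$ with probability at least $1-e^{-d/2}$.
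- **(F5)** *Change of measure.* If an event $E$ has probability at most $e^{-D}$ under the product of the marginals of $(Z,Z')$, then $\Pr(E)\le\frac2D\big(I(Z;Z')+e^{-D/2}\big)$. This is the Donsker–Varadhan inequality applied to $\frac D2\mathbf 1_E$.

## 4 Federated Learning with Noisy Labels

An *instance* is a distribution $\mathcal P$ on unit vectors in $\mathbb R^d$ together with a unit vector $u^\star$, such that $|\langle u^\star,x\rangle|\ge\gamma$ almost surely. The clean label of $x$ is $\operatorname{sign}\langle u^\star,x\rangle$. The *error* of a classifier is the probability that it disagrees with the clean label of $x\sim\mathcal P$.

Client $i$ holds $n_i\ge1$ independent samples from $\mathcal P$, whose labels are flipped independently with probability $\eta_i$. Let $N=\sum_in_i$. The server holds a set $\mathcal D_{val}$ of $m$ independent samples with clean labels.

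In a *$B$-bit protocol*, the server repeatedly selects a client, who answers with one bit. At most $B$ bits are sent in any run. Each bit may depend on the client's data, on random coins, and on everything the server knows. Thus only uploads are charged. At the end the server outputs a classifier, which need not be a halfspace.

The function $\epsilon S(\epsilon)$ is increasing. We let $\epsilon^\star$ be the smaller of $1$ and the solution of $\epsilon S(\epsilon)=d$.

Our algorithms first round every feature vector toward zero on the grid $\frac{\gamma}{4\sqrt d}\mathbb Z^d$, and all classifiers act on rounded vectors. The margin remains at least $3\gamma/4$. Let $\mathcal H$ be the set of halfspaces whose normals lie in a $\gamma/2$-net of the sphere. Some $h^\star\in\mathcal H$ has error zero. For inverse-polynomial $\gamma$, a rounded vector or a member of $\mathcal H$ takes $O(d\log d)$ bits.

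The first two terms of (1) are attained by empirical risk minimization over $\mathcal H$, at the server or at one client. The next two subsections treat the other terms. Below, $\bar\eta\in(0,1/2)$ is a constant upper bound on the noise rates.

### 4.1 Learning by uploading suspicious samples

A client should upload a sample when its label disagrees with the current model. Once the model is accurate, however, most such samples are mislabeled. We correct this bias by also uploading a small random fraction of the agreeing samples. The server runs weighted majority [19], whose behavior under random noise was studied in [5].

> **Algorithm 1 (Upload).** Input: integers $0\le k_i\le n_i$. Set $\lambda=(1-\bar\eta)/\bar\eta$.
> 1. The server keeps a distribution $\pi$ on $\mathcal H$, initially uniform. Its model $\hat h$ is the majority vote of $O(\log d)$ independent draws from $\pi$.
> 2. The clients take turns, and client $i$ examines $k_i$ samples in order. It uploads $(x,y)$ and its index if $y\ne\hat h(x)$. Otherwise it does so with probability $\lambda\eta_i/(1-\eta_i)$.
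> 3. After each upload, the server multiplies $\pi(h)$ by $\lambda^{-1/2}$ for every $h$ with $h(x)\neq y$, normalizes $\pi$, and redraws $\hat h$.
> 4. The server picks one examined sample uniformly at random and outputs the model that was used on it.

### 4.2 Learning by aggregating gradients

The second algorithm uploads only sums. It weights each sample by the reliability of its client.

> **Algorithm 2 (Gradient).** Input: a target $\epsilon\le1$. Set $L=C\log d$ for a large constant $C$.
> 1. Give each sample of client $i$ the weight $1/(\eta_i+\epsilon)$ and the corrected label $\tilde y=y/(1-2\eta_i)$. Split the samples, in client order, into batches of total weight between $L/\epsilon^2$ and $2L/\epsilon^2$.
> 2. Start from $u=0$, and write $\hat y=\operatorname{sign}\langle u,x\rangle\in\{\pm1\}$.
> 3. On a fresh batch, compute the weighted average $\hat e$ of $(1-\tilde y\hat y)/2$. If $\hat e\le2\epsilon$, output $u$.
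> 4. On another fresh batch, compute the weighted average $z$ of $(\tilde y-\hat y)x/2$. Set $u\leftarrow u+z/\hat e$ and return to step 3.
> 5. Restart from step 2 after every $Cd$ updates. Give up after $L$ restarts.

## 5 Error Analysis

We state the assumptions, bound the errors of the two algorithms, and then show that no protocol does substantially better.

### 5.1 Assumptions

**Assumption 1.** The margin is $\gamma=d^{-1/2}$. The rates $\eta_i$ are known and lie in $[0,\bar\eta]$ for a constant $\bar\eta<1/2$.

**Assumption 2.** $N,m,B\le d^{C_0}$ for an arbitrary constant $C_0$.

All statements are for sufficiently large $d$. Constants may depend on $\bar\eta$ and $C_0$.

### 5.2 Error of the upload algorithm

**Theorem 1.** *Under Assumptions 1 and 2, let $K=\sum_ik_i\ge1$. Algorithm 1, cut off after*
$$O\Big(M+d\log d\,\Big(\sum_i\eta_ik_i+d\log d\Big)\Big)$$
*bits, has expected error $O(d\log d/K)$.*

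**Remark 1.** The proof is in Appendix A. The algorithm attains the error of $K$ clean samples, while its uploads are proportional to the number of mislabeled samples plus $\tilde O(d)$.

### 5.3 Error of the gradient algorithm

**Theorem 2.** *Under Assumptions 1 and 2, suppose that $\sum_in_i\epsilon^2/(\eta_i+\epsilon)\ge C'd\log^2d$ for a large constant $C'$. Then Algorithm 2 has expected error $O(\epsilon)$ and uploads $O(d\log d\,(M+d\log d))$ bits.*

The proof is also in Appendix A.

### 5.4 The minimax error

**Theorem 3 (main theorem).** *Let Assumptions 1 and 2 hold.*

*(a) For every constant $\theta>0$, every $B$-bit protocol has expected error at least $d^{-\theta}\epsilon^\star$ on some instance.*

*(b) If $B\ge d(d+M)\log^3d$, some $B$-bit protocol has expected error $O(\epsilon^\star\log^3d)$ on every instance.*

*Proof sketch.* For (b), use the strategy with the largest term in (1). For (a), let the negatives be standard Gaussian, and let a fraction $\epsilon$ of positives be shifted along a hidden vector $w$. Stop the protocol once it has learned about $D$ nats on $w$, where $D$ is slightly smaller than $d$. Call a sample heavy if the transcript reveals $D$ nats about it.

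Only $O(B/D)$ negatives can be heavy. Lemma 8 lets us replace a light positive by a negative with a weight of size $d^{o(1)}$. It follows that positives are hardly more likely to be heavy than negatives with the same observed label. It also follows that the light samples of a client contribute about as much as one gradient. The resulting Fisher information is $o(D)$, so the protocol is rarely stopped and learns too little. The full proof is in Appendices B and C.

For *equal clients*, meaning $n_i=n$ and $\eta_i=\eta$, we have $N_B=\min\{N,B/(\eta d)\}$. Therefore
$$\epsilon^\star=\Theta\Big(\min\Big\{1,\ \frac d{m+n},\ \frac dN+\frac{\eta d^2}B,\ \frac dN+\sqrt{\frac{\eta d}N}\Big\}\Big).\tag{3}$$

**Corollary 4.** *Under Assumptions 1 and 2, consider equal clients with $M\ge d^\theta$, $m\le d^{-\theta}N$ and $\eta N\ge d^{1+\theta}$, for a constant $\theta>0$. Expected error $d^{1+o(1)}/N$ on all instances requires $B\ge\eta N\,d^{1-o(1)}$. Error $\tilde O(d/N)$ is attained with $\tilde O(\eta Nd+M)$ bits. Clients that know their mislabeled samples attain it with $\tilde O(d^2+M)$ bits.*

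*Proof.* The first, second and fourth terms of (3) exceed $d/N$ by a fixed power of $d$. Theorem 3(a) therefore forces $\eta d^2/B\le d^{1+o(1)}/N$. Both upper bounds follow from Theorem 1 with $k_i=n$. For the second, the clients first correct their labels. ∎

**Remark 2.** In this regime, a method that uploads $\tilde O(d)$ bits per client per round needs $\eta n\,d^{-o(1)}$ rounds to match the oracle, however it reweights its samples. Also, the validation set enters (1) only additively. In the worst case, it changes the exponent of the error only when it is large enough to be used alone. These are worst-case statements. They do not contradict the convergence theorems or the experiments of [18].

### 5.5 Identifying the mislabeled samples

In the identification task, each client declares each of its samples to be correct or mislabeled after the protocol ends. It may use its own data and everything the server knows.

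**Theorem 5.** *Under Assumptions 1 and 2, consider equal clients with $\eta\ge d^{-C_0}$. For every constant $\theta>0$, every $B$-bit protocol has an instance on which the expected fraction of wrong declarations is at least $d^{-\theta}\min\{\eta,\epsilon^\star\}$. If $B\ge d(d+M)\log^3d$, the fraction $\tilde O(\min\{\eta,\epsilon^\star\})$ is attainable on every instance.*

The proof is in Appendix D.

## 6 Conclusion

We determined the minimax error of federated learning of margin halfspaces with random label noise, up to $d^{o(1)}$, under Assumptions 1 and 2 and for $B\ge d(d+M)\log^3d$. Gradient aggregation is cheap but leaves a statistical gap. In the regime of Corollary 4, closing that gap costs about as much as uploading the mislabeled samples. Tight bounds for smaller budgets, smaller margins and multiclass labels are not addressed here.

## A Proof for the Algorithms

Set $\kappa=1-2\sqrt{\bar\eta(1-\bar\eta)}>0$.

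**Proof of Theorem 1.** Let $\Phi=1/\pi(h^\star)\ge1$. For the current sample $x$, let $q$ be the $\pi$-mass of the hypotheses that disagree with its clean label. An upload with the correct label multiplies $\Phi$ by $1-q(1-\lambda^{-1/2})$. An upload with the wrong label multiplies it by $1+q(\lambda^{1/2}-1)$. Condition on the past and on $x$.

- If $\hat h(x)$ is correct, these two events have probabilities $\lambda\eta_i$ and $\eta_i$. The expected multiplier is $1-q\eta_i(\lambda^{1/2}-1)^2\le1$.
- If $\hat h(x)$ is wrong, their probabilities are at least $1-\bar\eta$ and at most $\bar\eta$. The expected multiplier is at most $1-\kappa q$.

Let $Z$ count the wrong predictions with $q\ge1/3$. Then $\Phi e^{\kappa Z/3}$ is a supermartingale that starts at $|\mathcal H|$. By Markov's inequality, $Z=O(d\log d)$ except with probability $d^{-C_0}$.

Next, fix all $K$ feature vectors. By Hoeffding's inequality, a fresh majority of $r$ draws is wrong on a given vector with $q<1/3$ with probability at most $e^{-r/18}$. At most $K$ models are used. For a suitable $r=O(\log d)$, a union bound excludes all such predictions except with probability $d^{-C_0}$.

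A correct prediction causes an upload with probability $(1+\lambda)\eta_i$. By a Chernoff bound, the total number of uploads is $O(\sum_i\eta_ik_i+d\log d)$ except with probability $O(d^{-C_0})$. Each client also sends one end-of-turn signal, which gives the stated cutoff.

Each sample is independent of the model used on it. So the expected error of the output is at most the expected number of wrong predictions divided by $K$, plus the probability of a cutoff. This is $O(d\log d/K)$. ∎

**Proof of Theorem 2.** The hypothesis supplies the $O(d\log d)$ batches that the algorithm can use. It also implies $\epsilon\ge1/N$. For each batch that it meets, a client sends the sums of $y\hat y$, $yx$ and $\hat yx$. These take $O(d\log d)$ bits, and there are $M+O(d\log d)$ client–batch pairs. This proves the bound on communication.

Let $e$ be the error of the current $u$. The conditional mean of $\tilde y$ is the clean label $y^\star$. The variable $|\tilde y-\hat y|=|1-\tilde y\hat y|$ is $O(1)$ and has second moment $O(\eta_i+e)$. Each normalized weight is at most $\epsilon/L$, and both weighted averages have variance $O(\epsilon\max\{e,\epsilon\}/L)$. By Bernstein's inequality,
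$$|\hat e-e|\le\tfrac14\max\{e,\epsilon\}$$
except with probability $e^{-\Omega(L)}$. Call such an estimate accurate.

If an accurate estimate stops the algorithm, then $e\le3\epsilon$. If it does not, then $e\ge\epsilon$ and $\frac34e\le\hat e\le\frac54e$. In that case $\mathbb Ez=\mathbb E[\mathbf 1_{\hat y\ne y^\star}y^\star x]$ gives
$$\langle u^\star,\mathbb Ez\rangle\ge\tfrac34\gamma e,\qquad\langle u,\mathbb Ez\rangle\le0,\qquad\mathbb E\|z\|^2=O(e^2).$$
In conditional expectation, the update increases $\langle u^\star,u\rangle$ by at least $0.6\gamma$ and increases $\|u\|^2$ by $O(1)$.

Let $T$ count the updates of one run before its first inaccurate estimate. Then
$$0.6\gamma\,\mathbb ET\le\mathbb E\|u_T\|=O(\sqrt{\mathbb ET}),$$
so $\mathbb ET=O(d)$. For large $C$, a run makes $Cd$ accurate updates with probability at most $1/2$. Hence the probability of giving up, or of any inaccurate estimate, is at most $d^{-C_0}\le\epsilon$. ∎

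**Proof of Theorem 3(b).** We may assume $\epsilon^\star<1$. Then one of the four terms of $S(\epsilon^\star)$ is at least $d/(4\epsilon^\star)$.

For the first two terms, consider $k$ samples with noise rate at most $\bar\eta$, and a hypothesis $h$ of error $e$. If $\Delta_h$ is its number of training mistakes minus that of $h^\star$, then $\mathbb E\lambda^{-\Delta_h/2}\le(1-\kappa e)^k$. By Markov's inequality and a union bound, the empirical minimizer over $\mathcal H$ has expected error $O(d\log d/k)$. Uploading it takes $O(d\log d)$ bits.

For the third term, take an optimizer for $N_{B'}$ with $B'=B/\log^2d$. Scaling shows that $N_{B'}\ge N_B/\log^2d$. The optimizer can be chosen with at most one fractional coordinate. Round that coordinate down and apply Theorem 1.

For the fourth term, apply Theorem 2 with $\epsilon=4C'\epsilon^\star\log^2d$. The claim is trivial if this exceeds $1$. ∎

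## B Proof for the Extrapolation Lemma

From now on,
$$\tau=\log d,\qquad\rho=\tau/\sqrt d.$$

**Definition.** $\mathcal F(c)$ is the class of functions
$$F(x,w)=\int a_t(x)\,b_t(w)\,\mu(dt),$$
where $\mu$ is a positive measure of total mass at most $e^c$, the jointly measurable functions $a_t,b_t$ take values in $[-1,1]$, and $\int|a_t(x)b_t(w)|\,\mu(dt)\le1$ for all $x,w$.

For example, the acceptance probability of a two-party protocol with $c$ bits lies in $\mathcal F(c)$.

**Lemma 6.** *Let $a,b:\mathbb R^d\to[0,1]$ have Gaussian means $\bar a,\bar b\ge e^{-c}$. Let $p=\mathbb E[\xi a(\xi)]/\bar a$ and $q=\mathbb E[\xi b(\xi)]/\bar b$ be their barycenters, where $\xi\sim\mathsf G$. Then $\|p\|^2,\|q\|^2\le2c$, and for $|r|<1$,*
$$\mathbb E_r[a(x)b(w)]\ge\bar a\bar b\,\exp\Big(\frac{r\langle p,q\rangle-4r^2c}{1-r^2}\Big).$$

*Proof.* The probability measures $a\mathsf G/\bar a$ and $b\mathsf G/\bar b$ have relative entropy at most $c$ with respect to $\mathsf G$. Let $\phi,\psi$ be their maps from (F3). These have means $p,q$ and second moments at most $2c$, which proves the first claim.

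Take an $r$-correlated pair $(\xi,\xi')$, and set $x=\xi+\phi(\xi)$ and $w=\xi'+\psi(\xi')$. Apply the Gibbs variational inequality with the law of this pair. The relative entropies of the two marginals cancel, leaving
$$\log\mathbb E_r[ab]\ge\log(\bar a\bar b)-I(x;w)+\mathbb E\log\Lambda_r(x,w).$$
By data processing, $I(x;w)\le-\frac d2\log(1-r^2)$, which is offset by the prefactor in (2). Since $\mathbb E[\xi'\mid\xi]=r\xi$ and $\mathbb E[\xi\mid\xi']=r\xi'$,
$$2r\,\mathbb E\langle x,w\rangle-r^2\,\mathbb E(\|x\|^2+\|w\|^2)=2r\,\mathbb E\langle\phi,\psi\rangle-r^2\,\mathbb E(\|\phi\|^2+\|\psi\|^2).$$
The Hermite expansion gives $|\mathbb E\langle\phi(\xi),\psi(\xi')\rangle-\langle p,q\rangle|\le2|r|c$. So the right side is at least $2r\langle p,q\rangle-8r^2c$. Dividing by $2(1-r^2)$ finishes the proof. ∎

The next lemma shows that differentiating in the correlation keeps us in a class of the same kind, at the price of a factor of about $\sqrt c$.

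**Lemma 7.** *Let $\tau^2\le c\le d$ and $F\in\mathcal F(c)$. There is $F'\in\mathcal F(3c)$ such that*
$$\Big|\frac d{dr}\mathbb E_rF-4\tau^2\sqrt c\;\mathbb E_{2r}F'\Big|$$
*is negligible, uniformly over $F$ and $|r|\le1/4$.*

*Proof.* Split each factor into its positive and negative parts. This gives $F=\int\sigma_ta_tb_t\,d\mu$ with $\sigma_t=\pm1$, with $a_t,b_t\in[0,1]$, with total mass at most $4e^c$, and with $\int a_tb_t\,d\mu\le1$.

*Step 1: the derivative.* Let $\bar a_t(x)$ and $p_t(x)$ be the Gaussian mean and barycenter of $\xi\mapsto a_t((x+\xi)/\sqrt2)$. Define $\bar b_t(w)$ and $q_t(w)$ in the same way.

Suppose that $(x,w)$ is $2r$-correlated and that an independent pair $(\xi,\xi')$ is $r'$-correlated. Then $((x+\xi)/\sqrt2,(w+\xi')/\sqrt2)$ is $(r+r'/2)$-correlated. The derivative of $\Lambda_{r'}(\xi,\xi')$ at $r'=0$ is $\langle\xi,\xi'\rangle$. Hence
$$\frac d{dr}\mathbb E_rF=2\,\mathbb E_{2r}\int\sigma_t\,\bar a_t\bar b_t\,\langle p_t,q_t\rangle\,d\mu.\tag{4}$$

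*Step 2: the inner product is usually small.* Fix $(x,w)$, and call $t$ large if $\bar a_t,\bar b_t\ge e^{-4c}$. By Lemma 6,
$$\bar a_t\|p_t\|\le\bar a_t\sqrt{2\log(1/\bar a_t)}\le\sqrt{\bar a_t},$$
and likewise for $\bar b_t\|q_t\|$. So the indices that are not large contribute at most $4e^{-c}$ to the integral in (4).

For large $t$ we have $\|p_t\|,\|q_t\|\le\sqrt{8c}$. Apply Lemma 6 with correlations $\pm c^{-1/2}$ and integrate over $t$. Since $\int a_tb_t\,d\mu\le1$ everywhere,
$$\int_{\text{large}}\bar a_t\bar b_t\exp\big(|\langle p_t,q_t\rangle|/\sqrt c\big)\,d\mu\le2e^{32}.$$
Thus the large indices with $|\langle p_t,q_t\rangle|>\tau^2\sqrt c$ have negligible mass under $\bar a_t\bar b_t\,\mu$.

*Step 3: estimating the inner product.* Let $k=\lceil c\rceil$, and draw $h_1,\dots,h_k\sim\mathsf G$ independently. Given these, draw independent signs $\varsigma_l$ with means $\frac{\|p_t\|}{\sqrt{8c}}\operatorname{sign}\langle h_l,p_t\rangle$. For large $t$, the variable
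$$Y=\frac{\sqrt{4\pi c}}{k}\sum_{l=1}^k\varsigma_l\langle h_l,q_t\rangle$$
has mean $\langle p_t,q_t\rangle$ and is sub-Gaussian about its mean with variance proxy $O(c)$. Let $\bar Y$ be $Y$ clipped to $[-2\tau^2\sqrt c,\,2\tau^2\sqrt c]$. When $|\langle p_t,q_t\rangle|\le\tau^2\sqrt c$, clipping changes the mean negligibly.

Define $F'$ using the index $(t,h,\varsigma)$, the product of $\mu$, $\mathsf G^{\otimes k}$ and counting measure, and the factors
$$a'(x)=\bar a_t\,\mathbf 1_{\bar a_t\ge e^{-4c}}\Pr(\varsigma\mid h,p_t),\qquad b'(w)=\sigma_t\,\bar b_t\,\mathbf 1_{\bar b_t\ge e^{-4c}}\,\frac{\bar Y}{2\tau^2\sqrt c}.$$
For a fixed index, $a'$ depends only on $x$ and $b'$ only on $w$. The total mass is at most $4e^c2^k\le e^{3c}$, and $\int|a'b'|\le\int\bar a_t\bar b_t\,d\mu\le1$. So $F'\in\mathcal F(3c)$. By Steps 2 and 3, $2\tau^2\sqrt c\,F'(x,w)$ differs negligibly from the integral in (4), uniformly in $(x,w)$. ∎

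**Lemma 8 (extrapolation).** *Fix constants $\alpha\in(0,1)$ and $A>0$. There is a function $\Lambda(x,w)$ with the following properties.*

*(a) $|\mathbb E_\rho F-\mathbb E_0[\Lambda F]|\le d^{-A}$ for every $F\in\mathcal F(d^{1-\alpha})$.*

*(b) $\mathbb E_0|\Lambda|^q\le(\log d)^{O(1)}$ for every fixed $q$.*

*(c) For every $w$, $\ \mathbb E_{x\sim\mathsf G}\Lambda(x,w)=1$ and $\mathbb E_{x\sim\mathsf G}[\Lambda(x,w)(x-\rho w)]=0$.*

*Proof.* Let $c=d^{1-\alpha}$, and fix an integer $k\ge2$ with $\alpha k/2>A$. Apply Lemma 7 repeatedly to obtain $F_0=F,F_1,\dots,F_k$ with $F_l\in\mathcal F(3^lc)$. Put $f_l(r)=\mathbb E_{2^lr}F_l$.

On $[0,\rho]$ we have $f_l'=K_lf_{l+1}$ up to negligible error, where $K_l=O(\tau^2\sqrt c)$. Also $|f_k|\le1$. Integrating $k$ times shows that, on $[0,\rho]$, the function $f_0$ is within
$$O\big((\tau^2\sqrt c\,\rho)^k\big)=\tilde O(d^{-\alpha k/2})$$
of a polynomial of degree less than $k$.

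Take the nodes $r_l=l/(k\sqrt d)$ for $1\le l\le k$. Let $\ell_l$ be the Lagrange coefficients for evaluating such a polynomial at $\rho$. They satisfy $|\ell_l|\le(k\tau)^k$. Define $\Lambda=\sum_l\ell_l\Lambda_{r_l}$. Then $\mathbb E_0[\Lambda F]=\sum_l\ell_lf_0(r_l)$, and (a) follows.

By (2), $\Lambda_{r_l}\le\exp(1+2|\langle x,w\rangle|/\sqrt d)$. Every fixed moment of this bound is $O(1)$ under $\mathbb E_0$, which gives (b). Finally, (c) follows from $\sum_l\ell_l=1$ and $\sum_l\ell_lr_l=\rho$. ∎

## C Proof for the Lower Bound

Fix $\theta\in(0,1/2)$, and let $\epsilon$ satisfy
$$d^{-C_0-1}\le\epsilon\le d^{-\theta},\qquad\epsilon S(\epsilon)\le d^{1-\theta}.\tag{5}$$
We show that every $B$-bit protocol has expected error at least $(1-o(1))\epsilon$ on some instance in dimension $d+1$ with margin $d^{-1/2}$.

This implies Theorem 3(a). Indeed, $\epsilon=d^{-\theta}\epsilon^\star$ satisfies (5), replacing $d$ by $d-1$ changes $\epsilon^\star$ by at most a constant factor, and $\theta$ is arbitrary. Throughout, set
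$$D=d^{1-\theta/3}.$$

### C.1 The hard instances

Draw $w\sim\mathsf G$. Each sample has a flag $s\sim\mathrm{Bernoulli}(\epsilon)$ and clean label $2s-1$. If $s=0$, draw $x\sim\mathsf G$. If $s=1$, draw $x\sim\mathcal N(\rho w,(1-\rho^2)I)$. We call these samples *negative* and *positive*. The feature vector is $(x,\sqrt d)$, normalized to unit length. It determines $x$.

W.o.p., $\|w\|^2/d\in[0.9,1.1]$. For every such $w$, a sample satisfies w.o.p.
$$\|x\|\le2\sqrt d,\qquad\big|\langle x,w\rangle/\sqrt d-\tau s\big|\le\tau/4.\tag{6}$$
On (6), the halfspace with normal $(w/\sqrt d,-\rho/2)$ gives the clean label with margin $\Omega(\tau/\sqrt d)\ge d^{-1/2}$. Conditioning each sample on (6) therefore gives a valid instance. It changes the law of the data, and the error of any classifier, negligibly. So it suffices to bound the average error in the unconditioned model. By averaging, we may also fix the coins of the protocol.

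By (5), w.o.p. each client and the validation set contain at most $2d^{1-\theta}$ positives. On (6), each positive has $\Lambda_\rho(x,w)\le e^{4\tau^2}$. Hence, w.o.p.,
$$\prod_{j\in J}\Lambda_\rho(x_j,w)\le e^D\quad\text{for every set $J$ of positives held by one party.}\tag{7}$$

We reveal $\mathcal D_{val}$ and the vector $y$ of all noisy labels to everyone for free. The vector $y$ is independent of $w$, and all likelihoods below are conditional on it. Let $X_i$ be the collection of vectors $x_j$ held by client $i$.

A *node* $v$ consists of the revealed data and the bits sent so far. The inputs of client $i$ that are consistent with $v$ form a set $R_i(v)$, and
$$p(v\mid w)=p(\mathcal D_{val}\mid w)\prod_i\Pr(X_i\in R_i(v)\mid w).\tag{8}$$
Let $p(v)=\mathbb E_w\,p(v\mid w)$ and $\beta_v(w)=p(v\mid w)/p(v)$. Let $Q$ be the reference law in which the flags have the same distribution but every $x_j$ is standard Gaussian.

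### C.2 Stopping the protocol

Introduce a referee who knows $w$. At each node $v$, the referee stops the run with probability
$$\chi_v(w)=\frac{\beta_v(w)}{\beta_v(w)+e^{2D}}.$$
The outcome $\omega$ consists of the last node and an indicator of whether the run was stopped. Put $g_j=x_j-\rho w$, and define
$$z_i=\mathbb E\Big[\sum_{j\text{ of client }i}s_jg_j\ \Big|\ \omega,w\Big].$$

**Lemma 9.**

*(a) W.o.p. the last node satisfies $\beta_v(w)\le e^{4D}$.*

*(b) The probability of stopping is at most $2I(w;\omega)/D$ plus a negligible term.*

*(c) $I(w;\omega)\lesssim m\epsilon+d^{-1}\sum_i\mathbb E\|z_i\|^2$.*

*Proof.* (a) At the root, (7) gives $p(\mathcal D_{val}\mid w)\le e^DQ(\mathcal D_{val})$ w.o.p. Markov's inequality gives $Q(\mathcal D_{val})\le e^Dp(\mathcal D_{val})$ w.o.p. So $\beta\le e^{2D}$ at the root.

The probability that the referee ever continues from a node with $\beta>e^{3D}$ is at most $(B+1)e^{-D}$. A bit multiplies $\beta$ by at most the inverse of its conditional probability under $p$. The probability that some bit has conditional probability below $e^{-D}$ is at most $Be^{-D}$. This proves (a).

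(b) Stopping at a node with $\beta<e^D$ has probability at most $(B+1)e^{-D}$. For each fixed $v$, Markov's inequality gives $\mathsf G\{w:\beta_v(w)\ge e^D\}\le e^{-D}$. Now apply (F5).

(c) Let $\sigma_v=\nabla_w\log p(v\mid w)$. Given $w$, the scores of successive steps are martingale differences, and hence orthogonal. A bit of client $i$ changes only the $i$th factor in (8). At the last node, the logarithmic gradient of that factor is $\frac\rho{1-\rho^2}z_i$. So at the last node,
$$\mathbb E\|\sigma_v\|^2=\frac{\rho^2d\,m\epsilon}{1-\rho^2}+\frac{\rho^2}{(1-\rho^2)^2}\sum_i\mathbb E\|z_i\|^2.$$

The referee's decision at a node $v$ has Fisher information $\chi_v(1-\chi_v)\|\sigma_v\|^2\le\chi_v\|\sigma_v\|^2$. Summed over the visited nodes, these terms have expectation at most $\mathbb E[\mathbf 1_{\text{stopped}}\|\sigma_v\|^2]$, where $v$ is again the last node. The total Fisher information of $\omega$ is therefore at most twice the display. Apply (F1) and $\rho^2\lesssim1/d$. ∎

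### C.3 Heavy and light samples

Fix a client $i$ with $\eta_i\ge\epsilon$. In this subsection and the next, sums over $j$ run over its samples. Let $B_i$ be the expected number of bits that it sends before the run ends.

Given $y$, the flags are independent. The odds that sample $j$ is positive are
$$o_j=\frac\epsilon{1-\epsilon}\Big(\frac{1-\eta_i}{\eta_i}\Big)^{y_j}.$$
Since $\Pr(y_j=1)\le2\eta_i$,
$$o_j\le2\epsilon/\eta_i\le2,\qquad\mathbb Eo_j\le6\epsilon,\qquad\mathbb Eo_j^2\le12\epsilon^2/\eta_i.\tag{9}$$
By (5) and a Chernoff bound, $\sum_jo_j\le d$ w.o.p.

The *context* $\Gamma_j$ consists of the flags of the client's other samples, together with the vectors of the positives among them. Define
$$a_v(x,\Gamma)=\Pr(X_i\in R_i(v)\mid x_j=x,\ \Gamma_j=\Gamma),\qquad\bar a_v(\Gamma)=\mathbb E_{x\sim\mathsf G}\,a_v(x,\Gamma).$$
Only negatives are integrated out, so these quantities do not depend on $w$. Sample $j$ is *heavy* if $a_v(x_j,\Gamma_j)>e^D\bar a_v(\Gamma_j)$ at the last node, and *light* otherwise. Let $H_j$ be the indicator that it is heavy.

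**Lemma 10.** $\sum_j\mathbb E[(1-s_j)H_j]\lesssim B_i/D$.

*Proof.* Condition on everything, including the referee's coins, except the vectors of the negatives of client $i$. These vectors are independent standard Gaussians, and their contexts are now fixed.

The outcome $\omega$ is determined by the bits that client $i$ sends, and the possible bit strings form a prefix-free set. By independence, the sum of $I(x_j;\omega)$ over the negatives is at most the entropy of $\omega$. That entropy is at most the conditional expected length of the string.

For a fixed node, Markov's inequality shows that the set of heavy values of $x_j$ has Gaussian measure at most $e^{-D}$. Apply (F5) to each negative, sum, and average over the conditioning. ∎

The next lemma replaces a light positive by a weighted negative.

**Lemma 11.** *Fix constants $A,C>0$. There is a function $\Lambda$ satisfying Lemma 8(b) and (c) for which the following holds. Let $f=f(X_i,\omega)$ and $f'=f'(w,\omega)$ have $L^q$ norms $O_q(d^C)$ for every fixed $q$. Then, with $\Lambda_j=\Lambda(x_j,w)$,*
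$$\mathbb E[s_j(1-H_j)ff']=\mathbb E[(1-s_j)\,o_j\Lambda_j\,(1-H_j)ff']+O(d^{-A}).\tag{10}$$

*Proof.* Take $\Lambda$ from Lemma 8, with $\alpha=\theta/4$ and accuracy $d^{-A-2C-2}$. By Hölder's inequality, discarding an event of negligible probability changes either side of (10) negligibly. So we may truncate $f$ and $f'$ at $d^{C+1}$ and rescale them to $[-1,1]$.

Write $R=R_i(v)$. Let $\mathcal E$ be the event that
$$\beta_v(w)\le e^{4D},\qquad p(\Gamma_j\mid w)\le e^DQ(\Gamma_j),\qquad\Pr(R\mid w)\ge e^{-D}Q(R).$$
It depends only on $(w,\Gamma_j,\omega)$. The first two conditions hold w.o.p. by Lemma 9(a) and (7). For the third, note that $p(\omega\mid w)Q(R)/\Pr(R\mid w)$ is the density of the outcome when $X_i$ is replaced by standard Gaussians. It integrates to $1$, so the third condition fails with probability at most $e^{-D}$. We may therefore insert $\mathbf 1_{\mathcal E}$ on both sides of (10).

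Fix $y$. Given $x_j=x$ and $w$, the pair $(\Gamma_j,\omega)$ has density
$$a_v(x,\Gamma)\,\frac{p(\Gamma\mid w)\,p(\omega\mid w)}{\Pr(R\mid w)},$$
whatever the value of $s_j$. Define $a^f_\omega(x,\Gamma)=\mathbb E[f(X_i,\omega)\mathbf 1_{X_i\in R}\mid x_j=x,\Gamma_j=\Gamma]$ for each fixed $\omega$, so that $|a_\omega^f|\le a_v$. Then
$$F(x,w):=\mathbb E[\mathbf 1_{\mathcal E}(1-H_j)ff'\mid x_j=x,\,w,\,y]=\int a(x)\,b(w)\,d\mu(\Gamma,\omega),$$
where
$$a(x)=\frac{(1-H_j)\,a^f_\omega(x,\Gamma)}{e^D\,\bar a_v(\Gamma)},\qquad b(w)=\frac{\mathbf 1_{\mathcal E}f'}{e^{6D}}\cdot\frac{p(\Gamma\mid w)}{Q(\Gamma)}\cdot\frac{Q(R)}{\Pr(R\mid w)}\cdot\frac{p(\omega\mid w)}{p(v)},$$
and $\mu$ has density $e^{7D}p(v)\,Q(\Gamma)\,\bar a_v(\Gamma)/Q(R)$.

We check that $F\in\mathcal F(8D)$.

- Lightness gives $|a|\le1$.
- The event $\mathcal E$ and the bound $p(\omega\mid w)\le p(v\mid w)$ give $|b|\le1$.
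- We have $\int|ab|\,d\mu\le1$, because the integrand is dominated by the conditional density above.
- For each $v$, $Q(\Gamma)\bar a_v(\Gamma)$ integrates to $Q(R)$. Each node gives at most two outcomes, so $\mu$ has mass at most $2(B+1)e^{7D}\le e^{8D}$.

Since $8D\le d^{1-\theta/4}$, Lemma 8(a) applies to $F$. Given $y$, the pair $(x_j,w)$ is $\rho$-correlated when $s_j=1$ and independent when $s_j=0$. Multiply Lemma 8(a) by $\Pr(s_j=1\mid y)=o_j\Pr(s_j=0\mid y)$ and average over $y$. ∎

By Lemma 8(b), for every constant $\alpha>0$, w.o.p. all negatives satisfy $|\Lambda_j|\le d^\alpha$. By Lemma 8(c), $\mathbb Es_j=\mathbb E[(1-s_j)o_j\Lambda_j]$. Subtract (10) with $f=f'=1$ from this identity, and then use (9) and Lemma 10. This gives
$$\sum_j\mathbb E[s_jH_j]\ \lesssim\ \sum_j\mathbb E[(1-s_j)\,o_jH_j]\ \lesssim\ \frac{\epsilon B_i}{\eta_iD}.\tag{11}$$

### C.4 The information supplied by one client

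**Lemma 12.** *Every client satisfies $\mathbb E\|z_i\|^2\le d\,n_i\epsilon$. If $\eta_i\ge\epsilon$, then also*
$$\mathbb E\|z_i\|^2\lesssim d\Big(\frac{n_i\epsilon^2}{\eta_i}+\frac{\epsilon B_i}{\eta_iD}\Big).$$

*Proof.* The first bound follows from Jensen's inequality, since the vectors $s_jg_j$ are independent and centered.

For the second, start from $\mathbb E\|z_i\|^2=\sum_j\mathbb E[s_j\langle g_j,z_i\rangle]$. The quantity
$$\langle g_j,z_i\rangle=\langle x_j,z_i\rangle-\rho\langle w,z_i\rangle$$
is a sum of $d+1$ products of the kind allowed in Lemma 11. The required moment bounds for $z_i$ follow from Jensen's inequality. Apply (10) to the light part of each term. For any prescribed constant $A$, we obtain
$$\mathbb E\|z_i\|^2=\mathbb E\langle T_1+T_2-T_3,\ z_i\rangle+O(d^{-A}),$$
where
$$T_1=\sum_js_jH_jg_j,\qquad T_2=\sum_j(1-s_j)o_j\Lambda_jg_j,\qquad T_3=\sum_j(1-s_j)o_j\Lambda_jH_jg_j.$$
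Consequently $\mathbb E\|z_i\|^2\le3\sum_{k=1}^3\mathbb E\|T_k\|^2+O(d^{-A})$. We bound the three terms.

*The term $T_2$.* Given $w$, $y$ and the flags, its summands are independent. They are centered by Lemma 8(c). So Lemma 8(b) and (9) give
$$\mathbb E\|T_2\|^2\lesssim d\sum_j\mathbb Eo_j^2\lesssim d\,n_i\epsilon^2/\eta_i.$$

*The term $T_1$.* W.o.p. the client has at most $d$ positives. By (F4), the matrix with rows $s_jg_j$ has norm $O(\sqrt d)$ w.o.p. On this event,
$$\|T_1\|^2\le O(d)\sum_js_jH_j.$$

*The term $T_3$.* We have $o_j\le2$, and w.o.p. $\sum_jo_j\le d$. By (F4), the matrix with rows $(1-s_j)\sqrt{o_j}\,x_j$ has norm $O(\sqrt d)$ w.o.p. Replacing $x_j$ by $g_j$ adds a rank-one matrix of norm at most $\sqrt d\,\rho\|w\|=O(\tau\sqrt d)$. Hence, w.o.p.,
$$\|T_3\|^2\le O(\tau^2d)\sum_j(1-s_j)\,o_j\Lambda_j^2H_j.$$

The exceptional events contribute negligibly, because all fourth moments are polynomial in $d$. Now (11) gives $\mathbb E\|T_1\|^2+\mathbb E\|T_3\|^2\lesssim d\,\epsilon B_i/(\eta_iD)$. ∎

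### C.5 Completing the proof of Theorem 3(a)

If $\eta_i<\epsilon$, then $n_i\le2n_i\epsilon/(\eta_i+\epsilon)$, and we use the first bound of Lemma 12. For the other clients we use the smaller of the two bounds. Since $\sum_iB_i\le B$, the numbers $\min\{n_i,B_i/(\eta_id)\}$ are feasible in the definition of $N_B$. Therefore
$$\sum_{i:\,\eta_i\ge\epsilon}\min\Big\{n_i,\frac{B_i}{\eta_iD}\Big\}\le\frac dD\,N_B.$$
Lemma 9(c), Lemma 12 and (5) now give
$$I(w;\omega)\ \lesssim\ \frac dD\,\epsilon S(\epsilon)\ \le\ d^{1-2\theta/3}.$$
By Lemma 9(b), the run is stopped with probability $o(1)$.

Let $x^+$ be a fresh positive and $x^-$ a fresh negative. Both have marginal law $\mathsf G$. By (F2),
$$I(\omega;x^+)\le\rho^2I(\omega;w)=o(1).$$
By Pinsker's inequality, $(\omega,x^+)$ and $(\omega,x^-)$ are within $o(1)$ in total variation. Unless the run is stopped, the output $h$ is a function of $\omega$. Hence
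$$\Pr(h(x^+)=-1)+\Pr(h(x^-)=+1)\ge1-o(1).$$
The two classes have probabilities $\epsilon$ and $1-\epsilon\ge\epsilon$. So the expected error is at least $(1-o(1))\epsilon$. ∎

## D Proof for Identifying Mislabeled Samples

**Upper bound.** Declaring every label correct gives the fraction $\eta$. Alternatively, the server sends the classifier of Theorem 3(b) to the clients, and they flag the samples whose labels disagree with it.

If $m>N$, then $\epsilon^\star=\Theta(\min\{1,d/m\})$. We use the classifier trained on the validation set, which is independent of the training samples.

If $m\le N$, then $\min\{1,d/N\}=O(\epsilon^\star)$. All our classifiers lie in a fixed class of VC dimension $\tilde O(d)$. By the relative VC deviation bound [25], with probability at least $1-1/N$, every member of this class with error $e$ disagrees with the clean labels on at most a fraction $2e+\tilde O(d/N)$ of the training set. Taking expectations proves the claim.

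**Lower bound.** Use the instances of Appendix C with $\epsilon=d^{-\theta}\min\{\eta,\epsilon^\star\}$, which satisfies (5). A declaration for sample $j$ is equivalent to a guess of $s_j$. Let $W$ be the expected number of wrong guesses. Since $\theta$ is arbitrary, it suffices to show $W=\Omega(\epsilon N)$.

*Case 1: $\epsilon N\le d^{1-\theta/3}$.* Let $Z$ consist of all samples other than $j$, with their flags and labels. By (F1), $I(w;Z)\lesssim(N+m)\epsilon\lesssim d^{1-\theta/3}$. By (F2) and Pinsker's inequality, the laws of $(x_j,Z)$ given $s_j=1$ and given $s_j=0$ are within $o(1)$ in total variation.

Given $s_j$, this pair is independent of $y_j$. Both $\{s_j=1,y_j=1\}$ and $\{s_j=0,y_j=1\}$ have probability at least $\epsilon/2$. So any guess of $s_j$ is wrong with probability at least $(1-o(1))\epsilon/2$.

*Case 2: $\epsilon N>d^{1-\theta/3}$.* By (5), $N_B<N$, so $N_B=B/(\eta d)$. Hence
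$$\frac{\epsilon B}{\eta D}\le d^{1-2\theta/3}\le d^{-\theta/3}\epsilon N.$$
Let $f_j$ indicate that the run is not stopped and that the guess for $s_j$ is $1$. It is a function of $\omega$ and the data of the client that holds $j$. By (9), (10) and (11),
$$\sum_j\mathbb E[s_jf_j]\ \lesssim\ \frac{\epsilon B}{\eta D}+\frac\epsilon\eta\sum_j\mathbb E[(1-s_j)f_j]\ \le\ d^{-\theta/3}\epsilon N+d^{-\theta}W,$$
where the sums now run over all clients.

If $W>\epsilon N$, we are done. Otherwise the left side is $o(\epsilon N)$. The run is stopped with probability $o(1)$, so by Cauchy–Schwarz the expected number of positives in unstopped runs is $(1-o(1))\epsilon N$. In expectation, all but $o(\epsilon N)$ of them are guessed wrongly. Therefore $W\ge(1-o(1))\epsilon N$. ∎
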